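# Deciding Size Relationships in Cyclic Entailment Proofs Beyond Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic proof of an entailment can show more than validity: it can certify that a size attached to the consequent never exceeds a size attached to the antecedent. Rowe and Brotherston captured this by an ordering on trace values. They decided the ordering for proofs that are trace injective, finitely progressing, dynamic and balanced.

We replace these four restrictions by a single one, *steadiness*, which is strictly weaker than balance alone and can be checked in polynomial time. We prove that the ordering is decidable for all steady proofs, when ordinal weights are given in Cantor normal form and the local side conditions are supplied with the proof. For balanced proofs, with none of the other three restrictions, it is PSPACE-complete. Steadiness has two clauses, and omitting either makes the ordering undecidable. In particular, it is undecidable for proofs satisfying all of the original restrictions except balance.

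---

Our setting is the abstract framework of Rowe and Brotherston [13]. We begin by recalling the finite data on which their ordering depends.

**Definition 1 (Pre-proofs).** A *pre-proof* $\mathcal P$ is a finite directed graph in which each node carries a finite set of *left-hand* (antecedent) and a finite set of *right-hand* (consequent) *trace values*. For each side, every edge $(\nu,\nu')$ carries a partial function $\delta^{(\nu,\nu')}$, assigning ordinal *weights* to pairs made of a value at $\nu$ and a value at $\nu'$. The pairs in its domain are the *trace pairs* of the edge. A node without children is *axiomatic*. A value is *terminal* at $\nu$ if it begins no trace pair of an edge leaving $\nu$.

**Definition 2 (Traces and Sizes).** A *trace* along a path $\nu_1\nu_2\ldots$ is a sequence $\sigma_1\sigma_2\ldots$ of values from one side, in which each $(\sigma_i,\sigma_{i+1})$ is a trace pair of $(\nu_i,\nu_{i+1})$. If $\delta_i$ is the weight of that pair, the *size* of $\sigma_{1..n}$ is
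$$\operatorname{prog}(\sigma_{1..n})=\delta_{n-1}+\dots+\delta_1 .$$
A pre-proof is a *cyclic proof* if it is *globally sound*: some tail of each infinite path carries a left-hand trace with infinitely many non-zero weights.

The framework also has three local predicates. A node may *exclude* a right-hand value, a terminal right-hand value may be *ground* at a node, and an axiomatic node may *equate* a left-hand with a right-hand value. In [13] these are assumed decidable or replaced by decidable approximations, so we treat them as tables supplied with $\mathcal P$. A finite right-hand trace is *positive maximal* if its last value is terminal and not excluded.

**Definition 3 (Trace Value Ordering).** An *instance* consists of a cyclic proof $\mathcal P$, a node $\nu_{\rm init}$, a left-hand value $\tau_{\mathcal A}$ and a right-hand value $\tau_{\mathcal C}$ at that node, and a relation ${\sim}\in\{<,\le\}$.

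Let $\nu_{1..n}$ be a path from $\nu_{\rm init}$, and let $\rho_{1..n}$ be a positive maximal trace from $\tau_{\mathcal C}$ along it. A left-hand trace $\sigma_{1..k}$ from $\tau_{\mathcal A}$ along $\nu_{1..k}$, where $k\le n$, is *admissible* if either

1. $\rho_n$ is ground at $\nu_n$; or
2. $k=n$, and $\nu_n$ is axiomatic and equates $\sigma_n$ with $\rho_n$.

The pair $(\nu_{1..n},\rho)$ is a *counterexample* if no admissible $\sigma$ satisfies $\operatorname{prog}(\rho)\sim\operatorname{prog}(\sigma)$. We write $\tau_{\mathcal C}\sim^{\nu_{\rm init}}_{\mathcal P}\tau_{\mathcal A}$ if there is no counterexample. The *ordering problem* asks whether this holds.

This is Definition 17 of [13]. In a system with the descending model property, it implies the corresponding inequality between the sizes of models [13, Theorem 22].

Weights are presented in Cantor normal form with binary coefficients. Let $e_1<\dots<e_d$, with $d\ge1$, include all the exponents that occur. Only their order will matter. We write $[\alpha]_j$ for the coefficient of $\omega^{e_j}$ in $\alpha$, and identify sizes with vectors in $\mathbb N^d$. These are ordered lexicographically, with coordinate $d$ the most significant.

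A *position* is a node together with a value at it. The trace pairs turn the positions into a directed graph. A position is *reachable* if it can be reached from $(\nu_{\rm init},\tau_{\mathcal A})$ or $(\nu_{\rm init},\tau_{\mathcal C})$. The *colour* of a position is its strongly connected component.

**Definition 4 (The Restrictions of [13]).** An instance is:

1. *trace injective* if distinct trace pairs of an edge never have the same second component;
2. *finitely progressing* if all trace pairs leaving reachable positions have finite weight;
3. *dynamic* if every simple cycle of reachable positions has non-zero size;
4. *balanced* if the two traces of every simple binary cycle have equal size.

Here a *binary cycle* is a pair $(\sigma,\sigma')$ of cycles of reachable left-hand positions along one path $\nu_{1..n}$. It is *simple* if the triples $(\nu_i,\sigma_i,\sigma'_i)$, for $1<i\le n$, are distinct.

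The main result of [13] is that the ordering problem is decidable under these restrictions; see also [14]. Its statement lists the last three, and its proof uses the first as well. The method is a reduction to containment of finitely ambiguous max-plus automata, which is decidable [3]. Containment of arbitrary max-plus automata is undecidable [6, 1], although Oka has recently decided it when the containing automaton has two states [11].

Balance is a version of the twins property from weighted determinisation [9]. For finite weights it keeps all left-hand traces along a path within a bounded distance of each other. We shall let them drift arbitrarily far apart, and restrict only the ways in which one can recover lost ground. From now on, a *pair* is an ordered pair of left-hand traces of equal length, both starting from $\tau_{\mathcal A}$ and following the same path from $\nu_{\rm init}$.

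**Definition 5 (Comebacks).** For a pair $(\sigma,\sigma')$ of length $n$, put
$$D_j(t)=[\operatorname{prog}(\sigma_{1..t})]_j-[\operatorname{prog}(\sigma'_{1..t})]_j .$$
The pair has a *$k$-comeback* if there are $j$ and $s\le t\le n$ such that
$$D_j(s)\ge k\qquad\text{and}\qquad D_j(s)-D_j(t)\ge k .$$

Thus $\sigma'$ falls at least $k$ behind $\sigma$ in some coefficient, and afterwards regains at least $k$.

**Definition 6 (Steadiness).** A pair $(\sigma,\sigma')$ along $\nu_{1..n}$ is *merging* if $\sigma_n=\sigma'_n$. It is *recurrent* if there is an $i\le n$ such that $\sigma_{1..i}=\sigma'_{1..i}$ and the positions $(\nu_i,\sigma_i)$ and $(\nu_n,\sigma_n)$ have the same colour. An instance is *steady* if, for some $k\ge1$:

- **(M)** no merging pair has a $k$-comeback; and
- **(R)** no recurrent pair has a $k$-comeback.

Nothing is required of other pairs, or of right-hand traces. Clause (R) is also one-sided: the second trace may move arbitrarily far ahead of the first and then fall back.

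**Example.** Take nodes $\nu,\nu'$ and an axiomatic child of $\nu$, with further edges $\nu\to\nu'$, $\nu'\to\nu'$ and $\nu'\to\nu$. Every edge relates a value $\mathsf t$ to itself with weight $0$. The edge $\nu\to\nu'$ also relates $\mathsf t$ to $\mathsf y$ with weight $0$, and the loop relates $\mathsf y$ to itself with weight $1$. A separate value, progressing on every edge, provides global soundness. Start from $(\nu,\mathsf t)$.

The two traces of a merging pair coincide. In a recurrent pair of distinct traces the first is constantly $\mathsf t$, so it is never ahead. The instance is therefore steady, although it is neither balanced nor dynamic.

The greatest size of a left-hand trace is the length of the longest run of loop steps. Hence a path that enters $\nu'$ from $\nu$ exactly $m$ times, takes $z$ loop steps and keeps all sizes at most $N$ exists if and only if $z\le mN$. No finitely ambiguous max-plus automaton computes this greatest size. Such an automaton is equivalent to a finite union of unambiguous ones [4], so Parikh's theorem would make $\{(m,z,N):z\le mN\}$ semilinear, which it is not.

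The example shows that steady instances need a different method from that of [13]. We shall use vector addition systems. The first step is to replace ordinal addition by vector addition.

Let the *level* $\operatorname{lev}(\alpha)$ be the largest $j$ with $[\alpha]_j>0$, and let $\operatorname{lev}(0)=0$. The rule for adding Cantor normal forms gives $\operatorname{lev}(\delta+\alpha)=\max(\operatorname{lev}\delta,\operatorname{lev}\alpha)$ and
$$[\delta+\alpha]_j=\begin{cases}[\alpha]_j+[\delta]_j&\text{if }j\ge\operatorname{lev}(\alpha),\\ [\alpha]_j&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 7 (Trace Graphs).** The graph $\mathscr L$ has vertices $(\nu,\tau,\lambda)$, where $(\nu,\tau)$ is a left-hand position and $0\le\lambda\le d$. Each trace pair $(\tau,\tau')$ of weight $\delta$ on $(\nu,\nu')$ gives edges
$$(\nu,\tau,\lambda)\longrightarrow(\nu',\tau',\max(\lambda,\operatorname{lev}\delta)).$$
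The weight of such an edge is the coefficient vector of $\delta$, with the coordinates below $\lambda$ set to zero. We keep only the vertices reachable from $\iota=(\nu_{\rm init},\tau_{\mathcal A},0)$. A vertex has level $\lambda$ and inherits the colour of its position. The graph $\mathscr R$ is built in the same way from right-hand positions.

The graph $\mathscr L^\top$ extends $\mathscr L$ by a *sink* $(\nu,\top)$, of level $d+1$, for each node $\nu$. For each edge $(\nu,\nu')$ of $\mathcal P$, it has an edge of weight zero from every vertex over $\nu$, including the sink, to $(\nu',\top)$.

By (1), the traces from $\tau_{\mathcal A}$ correspond bijectively to the paths of $\mathscr L$ from $\iota$, and the size of a trace is the vector sum of the weights on its path. The same holds for $\mathscr R$. In $\mathscr L^\top$ a trace can be prolonged without changing its size. We extend Definition 5 to paths of $\mathscr L^\top$ by using their weights.

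The *square* of either left-hand graph has as vertices the ordered pairs of vertices over a common node. Its edges are pairs of edges over a common edge of $\mathcal P$, weighted by the first weight minus the second. A closed path is *$j$-positive* or *$j$-negative* according to the sign of coordinate $j$ of its weight. A *reversal* is a $j$-positive closed path from which a $j$-negative one can be reached, for some $j$.

Let $H$ be the number of vertices in the square of $\mathscr L^\top$, let $C\ge1$ bound all coefficients, and put
$$K=HC .$$
Any path in a square splits into closed subpaths and fewer than $H$ further edges. So if its weight in coordinate $j$ is at least $K$, it has a $j$-positive closed subpath, and dually for weight at most $-K$. Consequently, a pair with a $K$-comeback passes through a reversal.

**Lemma 8 (Recognising Steadiness).** *Steadiness is decidable in polynomial time. In a steady instance, (M) and (R) hold with $k=K$.*

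*Proof.* Consider the following induced subgraphs of the square of $\mathscr L$.

- The graph $G$ consists of the vertices that are reachable from $(\iota,\iota)$ and can reach a vertex whose components have the same position.
- For each vertex $p$ of $\mathscr L$, the graph $G_p$ consists of the vertices $(q,q')$ reachable from $(p,p)$ such that $q$ has the colour of $p$.

A merging pair runs inside $G$. A recurrent pair runs along the diagonal, where all differences vanish, and then inside some $G_p$. So a $K$-comeback of either kind gives a reversal in one of these graphs.

Conversely, suppose one of them has a reversal. Repeating its two closed paths sufficiently often gives a $k$-comeback for any $k$. In $G$ the resulting path extends to a merging pair. In $G_p$ it becomes a recurrent pair when preceded by a diagonal path to $(p,p)$.

Steadiness is thus equivalent to the absence of reversals in these polynomially many graphs. This is tested by searching each strongly connected component for positive and negative cycles in each coordinate, and then checking reachability between components. ∎

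**Lemma 9 (Balance Implies Steadiness).** *In a balanced instance, no two paths of $\mathscr L^\top$ from $\iota$ over the same path of $\mathcal P$ have a $K$-comeback. In particular, balanced instances are steady.*

*Proof.* Otherwise the square of $\mathscr L^\top$ has a reversal, and we may take both of its closed paths to be simple cycles. Levels never decrease, so the levels $(\lambda,\lambda')$ of the two components are constant on each cycle.

Consider the $j$-positive cycle. Its first component avoids the sinks and uses trace pairs of level at most $\lambda$. Since coordinates below $\lambda$ are erased, only coordinate $\lambda$ can receive weight. Hence $\lambda=j$.

Suppose that $\lambda'\le j$. Then the cycle projects to a simple binary cycle, all of whose weights have level at most $j$. Coordinate $j$ is erased in neither component. By (1), the weight of the cycle in that coordinate is the difference between the $j$-th coefficients of the sizes of its two traces. Balance makes this zero, a contradiction.

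So $\lambda'>j$ on the $j$-positive cycle. By symmetry, $\lambda'=j$ on the $j$-negative cycle. The latter cannot then be reached from the former. ∎

Next we use clause (M) to discard traces that are beaten by another with the same endpoint.

**Definition 10 (Trace Trees).** Let $\Lambda$ be $\mathscr L$ or $\mathscr L^\top$, and let $\nu_{1..n}$ be a path from $\nu_{\rm init}$. A *trace tree* in $\Lambda$ over this path consists of sets $X_1=\{\iota\},X_2,\dots,X_n$, where $X_t$ is a possibly empty set of vertices over $\nu_t$. Each member of $X_{t+1}$ is assigned a parent in $X_t$, from which it has an incoming edge.

The *points* of the tree are the pairs $u=(t,q)$ with $q\in X_t$, and $|u|=t$ is the *depth* of $u$. The *branch* of $u$ is the path from the root to $u$, and $w(u)$ is its weight. The tree is *optimal* if every path of $\Lambda$ from $\iota$ over a prefix of $\nu_{1..n}$ ends at a point $u$ and has weight at most $w(u)$.

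A trace tree can be read, one depth at a time, as a word over a finite alphabet. The next lemma records weight differences only up to a threshold, a device familiar from [4]. Restricting a twins condition to runs with a common future is likewise used in [10].

**Lemma 11 (Optimal Trees).** *Suppose that no two paths of $\Lambda$ from $\iota$, over the same path of $\mathcal P$ and with the same last vertex, have a $K$-comeback. Then a deterministic finite automaton with at most exponentially many states can output an optimal tree while reading a path of $\mathcal P$.*

*Proof.* Define the *clipped difference* of two paths at time $t$ coordinatewise. In coordinate $j$ it is $D_j(t)$ if $|D_j(s)|<K$ for all $s\le t$. Otherwise it is $+\infty$ or $-\infty$, according to the sign of $D_j(s)$ at the first $s$ with $|D_j(s)|\ge K$. It can be updated from its previous value and the two new edge weights. If the paths have no $K$-comeback in either order, it has the same sign as $D_j(t)$ in every coordinate. It then determines which path is heavier.

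The automaton stores the current node, the set $X_t$, and the clipped differences between all the branches ending in $X_t$. On reading the next node, it takes $X_{t+1}$ to be the set of all successors of $X_t$ over that node. For $q\in X_{t+1}$, the candidate branches are the one-edge extensions to $q$ of the existing branches. Their clipped differences can be computed, and by hypothesis they decide the comparisons. The automaton selects a heaviest candidate, breaking ties by a fixed order.

The lexicographic order is invariant under translation, so the tree is optimal by induction. A state occupies polynomially many bits. ∎

An optimal tree has bounded width but may have arbitrarily many leaves, and every leaf must be compared with the right-hand trace. Counters will therefore have to be reused, and without testing them for zero. We arrange this by tying each leaf to a longer-lived one.

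For a leaf $\ell$ and $t\le|\ell|$, write $\ell_t$ for the ancestor of $\ell$ at depth $t$. Every point counts as its own ancestor and descendant. Let $W$ be the number of vertices of $\mathscr L$, and put $M=W^{W+2}$.

**Lemma 12 (Guides).** *In every trace tree in $\mathscr L$, one can give each leaf $\ell$ an interval $\operatorname{span}(\ell)$, and give some leaves another leaf $g(\ell)$ as a guide, so that:*

1. *every point of depth $t$ equals $\ell_t$ for some leaf with $t\in\operatorname{span}(\ell)$;*
2. *no $t$ belongs to the spans of more than $M$ leaves;*
3. *a leaf without a guide has span $[1,|\ell|]$, while a leaf with a guide has span $[s+1,|\ell|]$ for some $1\le s<|\ell|$ such that $\ell_s=g(\ell)_s$ and $[s,|\ell|+1]\subseteq\operatorname{span}(g(\ell))$;*
4. *if $i\ge1$, $g^i(\ell)$ is defined and $t\le|\ell|$, then the branches of $g^i(\ell)_t$ and $\ell_t$, in that order, form a recurrent pair.*

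*Proof.* Let the *horizon* $h(u)$ be the greatest depth of a descendant of $u$ with the same colour as $u$. The *anchor* of a leaf $\ell$ is its deepest ancestor $u$ with $h(u)>|\ell|$, if there is one.

A leaf without an anchor gets the span $[1,|\ell|]$ and no guide. If $\ell$ has anchor $u$, then $u\neq\ell$, and we give $\ell$ the span $[|u|+1,|\ell|]$. Choose a descendant $v$ of $u$ with the colour of $u$ and depth $h(u)$. Let $g(\ell)$ be a deepest leaf descending from $v$.

Write $F(u)$ for the set of leaves $\ell$ descending from $u$ with $|u|\in\operatorname{span}(\ell)$. Equivalently, no point from $u$ to $\ell$ inclusive has horizon greater than $|\ell|$.

(1) A deepest leaf descending from $u$ belongs to $F(u)$.

(2) Every leaf in $F(u)$ has depth at least $h(u)$, and at most $W$ have exactly that depth. Each of the others belongs to $F(u')$ for one of the at most $W$ descendants $u'$ of $u$ at depth $h(u)+1$. Such a $u'$ has a different colour from $u$. A branch meets at most $W$ colours and never returns to one it has left. Induction therefore gives
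$$|F(u)|\le W+W^2+\dots+W^W\le W^{W+1}.$$
There are at most $W$ points at depth $t$, so the bound follows.

(3) Let $u,v$ be as in the definition of $g(\ell)$. Then $|g(\ell)|\ge|v|>|\ell|$. Every point from $u$ to $v$ has the colour of $u$, and so has horizon $|v|$. Every descendant of $v$ has horizon at most $|g(\ell)|$, by the choice of $g(\ell)$. Thus $g(\ell)\in F(u)$, which proves the claim with $s=|u|$. It also shows that the anchor of $g(\ell)$, if it exists, is a proper ancestor of $u$.

(4) Let $u,v$ be the points used to define the guide of $g^{i-1}(\ell)$. By the last observation, $u$ is an ancestor of $\ell$. The branches of $g^i(\ell)$ and $\ell$ therefore agree as far as $u$, which settles the case $t\le|u|$. Otherwise
$$|u|<t\le|\ell|\le|g^{i-1}(\ell)|<|v| .$$
So $g^i(\ell)_t$ lies between $u$ and $v$, and has the colour of $u$. ∎

A branch may fall far behind its guide. We now inflate its weight so that it does not. Clause (R) guarantees that the inflation is harmless.

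For the next two lemmas, fix a coordinate $j$, and let all weights refer to that coordinate. For a leaf $\ell$ and $t\le|\ell|$, put
$$U_\ell(t)=\max_{i\ge0}w\big(g^i(\ell)_t\big),$$
$$r_\ell(t)=w(\ell_t)+\max\Big(0,\ \max_{s\le t}\big(U_\ell(s)-w(\ell_s)-K\big)\Big),$$
where $i$ ranges over the indices for which $g^i(\ell)$ is defined.

**Lemma 13 (Inflated Weights).** *In a steady instance:*

1. *either $r_\ell(t)=w(\ell_t)$ or $r_\ell(t)<U_\ell(t)$;*
2. *if $\ell$ has a guide, then $r_\ell(t)\ge r_{g(\ell)}(t)-K$, and $r_\ell(t)=r_{g(\ell)}(t)$ whenever $\ell_t=g(\ell)_t$;*
3. *if the edge from $\ell_t$ to $\ell_{t+1}$ has weight $c$, then $c\le r_\ell(t+1)-r_\ell(t)\le C$.*

*Proof.* (1) Suppose that $r_\ell(t)>w(\ell_t)$. Then there are $i\ge1$ and $s\le t$ such that, writing $D(x)=w(g^i(\ell)_x)-w(\ell_x)$,
$$D(s)>K\qquad\text{and}\qquad r_\ell(t)=w(\ell_t)+D(s)-K .$$
By Lemma 12(4) and Lemma 8, these two branches have no $K$-comeback up to depth $t$. So $D(s)-D(t)<K$, and
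$$r_\ell(t)<w(\ell_t)+D(t)=w\big(g^i(\ell)_t\big)\le U_\ell(t).$$
This proves the claim. Together with the choice $s=t$ in the definition, it gives
$$U_\ell(t)-K\le r_\ell(t)\le U_\ell(t).\tag{2}$$

(2) The inequality follows from (2), applied to both leaves, and from $U_\ell(t)\ge U_{g(\ell)}(t)$. If $\ell_t=g(\ell)_t$, then the two leaves have the same values of $w$ and of $U$ at all depths up to $t$. This gives the equality.

(3) The definition yields $r_\ell(t+1)=\max\big(r_\ell(t)+c,\ U_\ell(t+1)-K\big)$. Moreover $c\le C$, and by (2),
$$U_\ell(t+1)-K\le U_\ell(t)+C-K\le r_\ell(t)+C .\qquad∎$$

A *vector addition system with states* (VASS) is a nondeterministic finite automaton with counters ranging over $\mathbb N$. Each transition adds a fixed integer vector to the counters, and is blocked if the result would have a negative entry. A VASS can test that a counter is at least a constant, by subtracting the constant and adding it back. It is decidable whether one given configuration of a VASS can reach another [7].

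A *marked tree* is a trace tree in $\mathscr L$ with a mark $\mu(u)\in\{0,1\}$ on each point. It is *$N$-bounded* if $w(u)+\mu(u)\le N$ for all points $u$.

**Lemma 14 (Checking a Bound).** *For a steady instance and a coordinate $j$, one can construct a VASS with a distinguished set of counters and the following property. When started with $N$ in each distinguished counter and fixed constants in the others, it can read a marked tree and reach its accepting control state if and only if the tree is $N$-bounded.*

*Proof.* An *address* is a non-empty word of length at most $M$ over $\{1,\dots,M\}$. We describe the machine in terms of integer *registers* $z_x$, one for each address $x$, all initially zero. Its actual counters hold the quantities
$$N-z_x\qquad\text{and}\qquad z_{xi}-z_x+K,\tag{3}$$
where $x$ and $xi$ range over addresses. Those of the first kind are distinguished. Adding a fixed vector to the registers adds a fixed vector to the counters. It is permitted exactly when all the quantities (3) remain non-negative.

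The control state records, for each register, either that it is *idle* or a point of the current depth on which it *sits*. Initially every register sits on the root. At each depth, the machine performs these steps in order.

1. *Certify.* For every point $u$ of this depth, choose a register $x$ sitting on $u$ and test that $N-z_x\ge\mu(u)$. If this is the last depth, accept.
2. *Release.* Make any set of registers idle.
3. *Adjust.* Any number of times, add a vector with entries in $\{-1,0,1\}$ that changes only idle registers.
4. *Attach.* Any number of times, choose a register $x$ sitting on a point $u$ and an idle register $xi$. Test that $z_{xi}\ge z_x$, and seat $xi$ on $u$.
5. *Advance.* Read the next depth, and move each seated register to a child of its point. Add a vector with entries in $\{0,\dots,C\}$, in which each seated register receives at least the weight of the edge it crosses.

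Both kinds of test are lower bounds on counters in (3), so this is a VASS.

**(only if):** Every step preserves the property that a register $x$ sitting on $u$ satisfies $z_x\ge w(u)$. Certifying $u$ therefore establishes $w(u)+\mu(u)\le N$.

**(if):** Suppose the tree is $N$-bounded, and take spans and guides from Lemma 12. Process the spans in order of their left endpoints. By Lemma 12(2), we can give each leaf a number in $\{1,\dots,M\}$ so that leaves with intersecting spans receive different numbers.

The address of a leaf is the address of its guide, if it has one, followed by its own number. Spans are nested along a chain of guides, so this word has length at most $M$. Distinct leaves with the same address have disjoint spans.

Let $S$ be a set of leaves that is closed under guides and whose spans all contain $t$. Define the *valuation of $S$ at $t$* as follows. The address of each $\ell\in S$ holds $r_\ell(t)$. Every other address holds the value of its longest prefix that is the address of a member of $S$, or $0$ if there is no such prefix.

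This valuation makes all the quantities (3) non-negative. For the first kind, use $r_\ell(t)\le U_\ell(t)\le N$. For the second, use Lemma 13(2) if $xi$ is the address of a member of $S$; in all other cases $z_{xi}=z_x$.

Let $S_t$ be the set of all leaves whose spans contain $t$. We build a run that arrives at each depth $t$ with the valuation of $S_t$ at $t$, and with the register of each $\ell\in S_t$ sitting on $\ell_t$. This holds at $t=1$, since $r_\ell(1)=0$.

*Certify.* By Lemma 12(1), each point $u$ of depth $t$ is $\ell_t$ for some $\ell\in S_t$. By Lemma 13(1), either $r_\ell(t)=w(u)$ or $r_\ell(t)\le N-1$. In both cases the test succeeds.

*Release and adjust.* Release all registers except those of $S_t\cap S_{t+1}$. Let $z$ be the current valuation, and $z'$ the valuation of $S_t\cap S_{t+1}$ at $t$. They agree on the seated registers. For $k=0,1,2,\dots$ define
$$z^{(k)}_x=\max\big(z_x-k,\ \min(z'_x,\ z_x+k)\big).$$
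This sequence leads from $z$ to $z'$, changes only idle registers, and changes each by at most one at a time. Each $z^{(k)}_x$ lies between $z_x$ and $z'_x$, and so is at most $N$. The inequalities $z_{xi}\ge z_x-K$ are preserved by adding one constant to all registers, and by taking coordinatewise minima and maxima of valuations. Hence they hold for $z^{(k)}$, and the whole sequence is permitted.

*Attach.* Let $\ell\in S_{t+1}\setminus S_t$ have address $xi$. By Lemma 12(3), its guide belongs to $S_t\cap S_{t+1}$, and register $x$ sits on $\ell_t$. Register $xi$ is idle, since no other member of $S_{t+1}$ has that address. By Lemma 13(2),
$$z'_{xi}=z'_x=r_{g(\ell)}(t)=r_\ell(t).$$
So we may seat $xi$ on $\ell_t$, and it already holds $r_\ell(t)$.

*Advance.* Move the register of each $\ell\in S_{t+1}$ to $\ell_{t+1}$, and increase it by $r_\ell(t+1)-r_\ell(t)$. Give each idle register the increment of its longest seated prefix, or $0$ if it has none. Lemma 13(3) shows that these increments are allowed. The result is the valuation of $S_{t+1}$ at $t+1$. ∎

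We can now prove the main result.

**Theorem 15 (Decidability for Steady Instances).** *The ordering problem is decidable for steady instances, for both $<$ and $\le$, with arbitrary ordinal weights presented in Cantor normal form.*

*Proof.* Consider a path $\nu_{1..n}$ and a positive maximal trace $\rho$ along it, of size $\mathbf N=(N_1,\dots,N_d)$. By Lemma 8, Lemma 11 applies to $\mathscr L$. Let $T$ be the optimal tree it produces.

Whether a left-hand trace is admissible depends only on the point at which it ends, so we may speak of admissible points. By optimality, we have a counterexample exactly when every admissible point $u$ satisfies $w(u)<\mathbf N$ if $\sim$ is $\le$, or $w(u)\le\mathbf N$ if $\sim$ is $<$.

This holds if and only if each admissible $u$ can be given an index $\kappa(u)\in\{0,\dots,d\}$, with $0$ allowed only when $\sim$ is $<$, such that for all $1\le j\le d$,
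$$w(u)_j\le N_j\ \text{ if } j>\kappa(u),\qquad w(u)_j+1\le N_j\ \text{ if } j=\kappa(u).\tag{4}$$
Indeed, these inequalities imply the required lexicographic comparison. Conversely, we can take $\kappa(u)$ to be the most significant coordinate in which $w(u)$ and $\mathbf N$ differ, or $0$ if they are equal.

Given $\kappa$, condition (4) is equivalent to the existence, for each $j$, of a subtree $T_j\subseteq T$ with the following properties:

- it contains the root and is closed under parents;
- it contains every admissible $u$ with $\kappa(u)\le j$;
- it is $N_j$-bounded in coordinate $j$, when mark $1$ is placed on exactly the admissible points with $\kappa(u)=j$.

Such subtrees clearly give (4). In the other direction, take the least subtree with the first two properties. It has the third because weights do not decrease along branches.

We build a VASS that searches for these data. It begins by guessing each $N_j$, using a loop that simultaneously increments a counter $b_j$ and all the distinguished counters of a machine from Lemma 14 for coordinate $j$. It also guesses the last position of $\rho$, which must be terminal and not excluded.

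It then generates $\nu_{1..n}$ and a path of $\mathscr R$ over it, guessing at each step whether that step is the last. It subtracts the weights of this path from $(b_1,\dots,b_d)$. Its finite control computes $T$, guesses $\kappa$ and the subtrees $T_j$, and checks the first two properties above. It feeds each marked $T_j$ to the corresponding machine.

When the guessed last position has been reached and all $d$ machines accept, it enters a final state. There it may decrement any counter other than the $b_j$.

The final state is reachable with all counters zero if and only if some choice makes $\mathbf N$ the size of $\rho$ and satisfies (4). That is, it is so reachable if and only if there is a counterexample. This is decidable by [7]. ∎

We do not determine the complexity of the problem for steady instances. We do determine it for balanced instances, and we show that neither clause of steadiness can be omitted. For these lower bounds, we first check that the graphs we construct are proofs in a system with the semantic properties required in [13].

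A *diagram* is a globally sound pre-proof with natural number weights and a root $\nu_{\rm init}$, subject to two conditions. It has a single axiomatic node, reachable from every node. Each node has a single right-hand value, and every edge has a right-hand trace pair. A path is *complete* if it ends at the axiomatic node.

**Lemma 16 (Realising Diagrams).** *There is one cyclic entailment system, with the descending counter-model and descending model properties [13, Definitions 11 and 18], in which every diagram is a cyclic proof. The ordering holds in a diagram if and only if, on each complete path from the root, the size of the right-hand trace is related by $\sim$ to the greatest size of a trace from $\tau_{\mathcal A}$ along a prefix of that path.*

*Proof.* For every node $\nu$ of every diagram, introduce a fresh antecedent $A_\nu$ and consequent $C_\nu$, with fresh copies of the values at $\nu$. Introduce a rule deriving $A_\nu\vdash C_\nu$ from the sequents of the children of $\nu$, with the given trace pairs.

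Let the models of both $A_\nu$ and $C_\nu$ be the complete paths from $\nu$. For a value $\tau$ at $\nu$ and such a path $m$, let the size $\Theta(\tau,m)$ be the greatest size of a trace from $\tau$ along a prefix of $m$. Leave $\Theta$ undefined elsewhere.

The conclusion of every rule is valid, so the descending counter-model property holds vacuously. For the descending model property, pass from $m$ to its tail $m'$. A trace pair $(\tau,\tau')$ of weight $\delta$ on the first edge satisfies $\Theta(\tau',m')+\delta\le\Theta(\tau,m)$, with equality for the right-hand pair, as that property requires.

Let nothing be excluded. The positive maximal traces are then the right-hand traces along complete paths. At the axiomatic node every size is $0$, the least value of $\Theta$, so the right-hand value there is ground in the sense of [13, Definition 14]. Hence all left-hand traces are admissible. ∎

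**Theorem 17 (Complexity for Balanced Instances).** *The ordering problem for balanced instances, with ordinal weights in Cantor normal form, is PSPACE-complete. For each of $<$ and $\le$, it is already PSPACE-hard under all four restrictions of Definition 4, with weights in $\{0,1\}$.*

*Proof.* **(membership):** We show that if there is a counterexample, then there is one of at most exponential length.

By Lemma 9, Lemma 11 applies to $\mathscr L^\top$. Moreover, the state of its automaton determines the comparison between any two branches of the current depth. Shorter traces are represented by their prolongations through the sinks. So only points of the last depth need be considered, and the sink counts as admissible exactly when the last right-hand value is ground.

Form a graph whose vertices consist of a state of that automaton, a vertex of $\mathscr R$ over the current node, and a member of the current set $X_t$. Along an edge all three advance together, the third from parent to child. The weight of the edge is the right-hand weight minus the left-hand weight. The number $Z$ of vertices is at most exponential.

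Call a vertex *final* if its second component ends a positive maximal trace and its third is a heaviest admissible point, provided there is an admissible point at all. If a final vertex without admissible points is reachable, then a shortest path to it gives a counterexample. The remaining counterexamples arise from paths to final vertices whose total weight is lexicographically positive (for $\le$) or non-negative (for $<$).

Take such a path and cut it at the first visit to each vertex. Delete simple cycles within the pieces for as long as possible. This leaves a path of length at most $Z^2$, with the same endpoints and the same set of vertices. Any number of copies of the deleted cycles can be reinserted. These cycles have at most $(2ZC+1)^d$ distinct weights, and we introduce an unknown multiplicity for each weight.

If the original total is zero, require the new total to be zero. Otherwise let $j$ be its most significant non-zero coordinate, and require the new total to be zero above $j$ and at least $1$ in coordinate $j$. With one slack variable, this is a solvable system of at most $d$ linear equations over $\mathbb N$. Its entries have absolute value at most $Z^2C+1$.

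By [12], a system of $m$ linear equations in $n$ unknowns, with integer entries bounded by $a$ in absolute value, that has a solution over $\mathbb N$ has one bounded by $n(ma)^{2m+1}$. Here that bound is exponential, and so we obtain a counterexample of exponential length.

It remains to guess a path and a right-hand trace of that length, step by step. We keep the size of the right-hand trace and the greatest weight of a path to each current vertex of $\mathscr L^\top$. All these numbers have polynomially many bits. Savitch's theorem gives membership in PSPACE.

**(hardness):** It is PSPACE-complete to decide whether the languages of a list of complete deterministic finite automata have empty intersection [5]. Given such automata, with disjoint state sets, build a diagram with a root, an axiomatic node and a node for each letter. The root and every letter node have edges to all letter nodes and to the axiomatic node.

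The root carries $\tau_{\mathcal A}$, each letter node carries all the states, and the axiomatic node carries the initial states. An edge leaving the root relates $\tau_{\mathcal A}$ to each non-accepting state at its target. An edge leaving the node for a letter $a$ relates $q$ to a state $q'$ at its target whenever $q'\xrightarrow{a}q$. One further value, related to itself on all edges between letter nodes, provides global soundness.

All weights are $1$, except that for $<$ the right-hand weights on edges leaving the root are $0$. Determinism gives trace injectivity, and the other three restrictions are immediate.

Consider the complete path through $a_m,\dots,a_1$. The required inequality holds on it exactly when a trace from $\tau_{\mathcal A}$ survives all $m+1$ edges. This happens exactly when some automaton rejects $a_1\dots a_m$. So the ordering holds if and only if the intersection is empty. ∎

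Our last theorem encodes two-counter machines, as is done for general weighted automata in [1]. The closest earlier result is that of Almagor, Cadilhac, Mazowiecki and Pérez [2]. They prove equivalence undecidable for copyless min-plus register automata over $\mathbb N$, by repeatedly rebuilding geometrically growing values in registers that have been reset. Read backwards, a trace injective proof is also copyless, and we too use geometric growth. Here, however, non-negative weights are combined by maximum, so their theorem does not apply directly. We enforce a correct simulation by a chain of inequalities in which any slack is passed on and can never vanish.

**Theorem 18 (Undecidability).** *For each of $<$ and $\le$, the ordering problem is undecidable for finitely progressing, dynamic instances in the system of Lemma 16. This remains so under either one of the following additional assumptions:*

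1. *the instance is trace injective, and so satisfies (M), and has at most three left-hand values at each node;*
2. *the instance satisfies (R) with $k=1$.*

*Proof.* It is undecidable whether a two-counter machine started with empty counters halts [8]. We may assume that its halting state differs from its initial state and has no instruction.

Encode counter values $c_1,c_2$ after $t$ steps by the number $2^{c_1}3^{c_2}7^t$. Each instruction gives finitely many *moves*. A move leads from a state $s$ to a state $s'$, and replaces the code $a(z)$ by $b(z)$ for some $z\in\mathbb N$. For the counter with prime $p\in\{2,3\}$, the moves are as follows.

| move | $a(z)$ | $b(z)$ |
|---|---|---|
| increment | $z+1$ | $7p(z+1)$ |
| decrement | $p(z+1)$ | $7(z+1)$ |
| successful zero test, for each $0<r<p$ | $pz+r$ | $7(pz+r)$ |

In every case, both $a$ and $b-2a$ have positive slope and positive constant term.

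Our diagrams follow computations backwards. There is a node for each state, a node for each move, and an axiomatic node. The root is the halting state. The node of a move from $s$ to $s'$ has an *entering* edge from $s'$, a loop, and a *leaving* edge to $s$. The initial state also has an edge to the axiomatic node, which we treat as the entering edge of a dummy move with $a=0$, $b=1$ and no loop. Delete all nodes that lie on no complete path from the root. If nothing remains, the machine does not halt.

A complete path from the root consists of *blocks* $1,\dots,m+1$, one for each move taken, of which the last is the dummy. Let $a_i,b_i$ be the values of $a,b$ for block $i$, where $z$ is the number of loop steps in that block. The machine halts if and only if some complete path satisfies
$$a_i=b_{i+1}\qquad(1\le i\le m).\tag{5}$$

To *charge* an affine function $f$ to $\tau\to\tau'$ at a move is to add two trace pairs. The entering edge relates $\tau$ to $\tau'$ with weight $f(0)$. The loop, if there is one, relates $\tau'$ to itself with the slope of $f$ as weight. Such a trace gains $f(z)$ during the block.

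The root carries only the left-hand value $\tau_{\mathcal A}=\mathsf t$. The other nodes carry $\mathsf t,\mathsf y,\mathsf o$, and in the second diagram also $\mathsf q,\mathsf r$. We make the following charges wherever the source value is present.

| charged to | first diagram | second diagram |
|---|---|---|
| $\mathsf t\to\mathsf t$ | $b-a$ | $2b$ |
| $\mathsf t\to\mathsf y$ | $b-2a$ | $2b+a$ |
| $\mathsf o\to\mathsf o$ | $2b$ | $b$ |
| $\mathsf q\to\mathsf q$ | none | $2b$ |
| $\mathsf r\to\mathsf r$ | none | $3b-a$ |
| $\mathsf t\to\mathsf o$, from the root only | $b$ | none |
| $\mathsf t\to\mathsf r$, from the root only | none | $2b-a$ |

Leaving edges have the trace pairs $(\mathsf t,\mathsf t)$ and $(\mathsf y,\mathsf o)$. In the second diagram they also have $(\mathsf o,\mathsf q)$, $(\mathsf q,\mathsf q)$ and $(\mathsf r,\mathsf r)$. All of these have weight zero. The right-hand trace has the same weights as the constant trace $\mathsf t$, except that for $\le$ we add $1$ on the edge to the axiomatic node.

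Every cycle of nodes uses a loop or an entering edge, and all weights on those edges are positive. So both diagrams are dynamic, and the constant trace $\mathsf t$ makes them globally sound. Let $N$ be the size of that trace on a complete path. By Lemma 16, the path gives a counterexample exactly when every left-hand trace has size at most $N$. We show, for each diagram, that this is equivalent to (5). It suffices to consider traces that cannot be extended along the path.

**(first diagram):** Trace injectivity is clear from the lists of pairs. It forces the two traces of a merging pair to coincide, which gives (M). Put
$$S_i=b_i+\sum_{k<i}(b_k-a_k),$$
so that $S_{i+1}-S_i=b_{i+1}-a_i$ and $S_{m+1}=N$.

The trace that passes from the root to $\mathsf o$ ends in block $1$, with size $S_1$. The trace that passes to $\mathsf y$ in a block $i\le m$ ends in block $i+1$, with size
$$S_i-2a_i+2b_{i+1}=2S_{i+1}-S_i .$$
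The two remaining traces have size $N$. Writing $\varepsilon_i=N-S_i$, we see that all sizes are at most $N$ if and only if
$$0\le\varepsilon_1\le2\varepsilon_2\le4\varepsilon_3\le\dots\le2^m\varepsilon_{m+1}=0 .$$
This says that all the $S_i$ are equal, which is (5).

**(second diagram):** The trace that passes to $\mathsf y$ in a block $i\le m$ has size $N+a_i-b_{i+1}$. The trace through $\mathsf r$ has size $N+\sum_{i\le m}(b_{i+1}-a_i)$. The two remaining traces have size $N$. So all sizes are at most $N$ if and only if the numbers $b_{i+1}-a_i$ are non-negative and have non-positive sum. Again this is (5).

It remains to verify (R). Let $(\sigma,\sigma')$ be a recurrent pair of distinct traces. They first separate at a position with value $\mathsf t$, since no other value has two successors on one edge. From that position on, $\sigma$ keeps its colour. The root lies on no cycle, so the separation is not at the root. No other value leads back to $\mathsf t$, so $\sigma$ stays at $\mathsf t$.

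For as long as it continues, $\sigma'$ therefore spends one block at $\mathsf y$, the next at $\mathsf o$, and the rest at $\mathsf q$. The size of $\sigma$ minus that of $\sigma'$ is at most zero until the first of these blocks ends, and never decreases afterwards. So there is no $1$-comeback. ∎

Together, these results determine the role of each of the original restrictions.

**Corollary 19.** *Choose any subset of the four restrictions in Definition 4, and consider the ordering problem for the instances that satisfy it. If the subset contains balance, the problem is PSPACE-complete. Otherwise it is undecidable. Decidability extends from the balanced instances to the strictly larger class of steady instances, but not to the class defined by (M) alone or by (R) alone.*

*Proof.* The first two claims follow from Theorem 17 and Theorem 18(1). Balanced instances are steady by Lemma 9, and the example after Definition 6 shows that the inclusion is strict. The remaining claims are Theorems 15 and 18. ∎
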